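\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\hat g}
\newcommand{\V}{\hat V}

\title{A short convergence proof for incremental descent\\ in multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental central descent method of Oliveira and Takahashi seeks critical points of $m$ objectives while evaluating only one or two gradients per iteration. We give short, self-contained proofs of its two guarantees. The global convergence theorem is proved at full strength from one observation: away from criticality, twice the true central descent direction is feasible for the subproblem built from outdated gradients. This removes the perturbation lemma, the compactness argument and the case distinction of the original proof. The $O(1/\sqrt{k})$ rate, independent of $m$, is read off from a single iteration. The explicit inequality originally stated for that rate is false in the early iterations, as a quadratic example shows. We prove a corrected inequality for all $k$, the original inequality beyond an explicit threshold, and the original inequality for all $k$ once the first trial step of the line search is rescaled.
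\end{abstract}

\section{Introduction}

This paper concerns the search for \emph{critical} points of a multi-objective problem when only a few gradients may be evaluated at a time. The objectives are differentiable functions $f_1,\dots,f_m:\R^n\to\R$ such that, for some $L>0$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x$, $y$ and $i$, in the Euclidean norm. A point $x$ is \emph{critical} when no vector $v$ makes all the numbers $\nabla f_i(x)^Tv$ negative \cite{FS}.

The classical approach is multi-objective steepest descent \cite{FS}, which approaches criticality at the rate $O(1/\sqrt{k})$ \cite{FVV} and spends $m$ gradients on each iteration. Oliveira and Takahashi \cite{OT} instead store one gradient per objective, refresh one or two of them per iteration, and move along the \emph{central descent direction} of the stored vectors. They state two main results: (i) global convergence for vanishing step-sizes \cite[Theorem 3.1]{OT}; and (ii) a rate of $O(1/\sqrt{k})$, independent of $m$, for a variant with a line search \cite[Theorem 3.3]{OT}. All our references to that work are to its arXiv text of May 2021.

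\paragraph{Problem description}
The difficulty in the convergence theorem is that the algorithm follows a vector $\V$ computed from old gradients, whereas the conclusion concerns the vector $V_c$ defined by the current ones. The proof in \cite{OT} has three parts:

\medskip\noindent
\textbf{P1.} \textit{If the feasible set of the direction subproblem misses a ball, it still does after a small perturbation of the gradients. This is shown in an appendix, through an auxiliary optimization problem.}\\
\textbf{P2.} \textit{If $\V$ is unbounded along the run, one extracts a subsequence on which all normalized gradients converge, and applies \textbf{P1} to conclude that $V_c$ is unbounded.}\\
\textbf{P3.} \textit{If $\V$ is bounded, a quadratic upper bound on the objectives shows that they all tend to $-\infty$, unless some gradient approaches zero.}

\medskip\noindent
The rate is derived separately, from a lemma that bounds every step-size from below. This raises two questions:

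\medskip\noindent
\textbf{Q1.} \textit{Can global convergence be proved without studying limits of the subproblem?}\\
\textbf{Q2.} \textit{Do the same tools give the rate?}

\medskip
Theorem \ref{thm:global} answers \textbf{Q1}. One displayed inequality replaces \textbf{P1} and \textbf{P2}, and a second does the work of \textbf{P3}. Theorem \ref{thm:rate} answers \textbf{Q2}, with a necessary qualification: the inequality printed in \cite[Theorem 3.3]{OT} does not hold for every $k$ (Example \ref{ex:false}). We prove a corrected form, which has the same rate and, for large $k$, the same constant.

\paragraph{Paper layout}
We close this section with the sources of our argument. Section \ref{sec:direction} defines the direction and lists the three elementary facts that we use. Section \ref{sec:method} presents each algorithm, followed by its theorem and proof. Section \ref{sec:discussion} compares the two analyses.

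\subsection{On earlier analyses of incremental and multi-objective methods}

The closest work is \cite{OT} itself, and we know of no other proof of its theorems. From it we keep the bound on the error of a stored gradient, the final summation over the step-sizes, and the idea of tracking the objective on which the line search is run. Stretching $V_c$ to create slack in its constraints also occurs there, at a fixed limit point, in the proof of a continuity property \cite[Lemma 2.2]{OT}. Our contribution is to apply this device at every iterate, with uniform slack, which makes limit points unnecessary.

Storing and reusing gradients is the principle of incremental aggregated gradient methods for a single finite-sum objective \cite{BHG,GOP}; see \cite{ZHM} for a recent short analysis. The alternative between small gradients and values that tend to $-\infty$ is familiar from gradient methods with errors \cite{BT}. Our line-search estimate is the standard one for Armijo's rule \cite{A}, as used in \cite{FVV}. It is also well known that a suitably scaled first trial keeps the cost of backtracking bounded; see \cite[Section 2.2]{BAC}.

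On the multi-objective side, Katrutsa et al.\ \cite{KMTO} earlier used the shortest convex combination of the normalized gradients, which by duality is parallel to $V_c$. They evaluate all the gradients at each iteration. Hu, Ho and Yu \cite{HHY} derive rates for many methods from an alignment inequality between the direction and the current gradient of a surrogate function. With stored gradients, obtaining an inequality of this kind is the main task. No result from any of these papers is needed below.

\section{The central descent direction}\label{sec:direction}

Given $g_1,\dots,g_m\in\R^n$, consider the subproblem
\begin{equation}\label{eq:sub}
\text{minimize } \|V\| \quad\text{subject to}\quad g_i^TV+\|g_i\|\le 0 \ \text{ for } i=1,\dots,m.
\end{equation}
Its feasible set is closed and convex, so it has a unique solution whenever it is feasible. For $g_i=\nabla f_i(x)$ the solution is the \emph{central descent direction} $V_c(x)$. We put $\|V_c(x)\|=\infty$ when the subproblem is infeasible. This happens only at critical points, since a large multiple of any common descent direction is feasible. Accordingly, a small gradient and a large $\|V_c\|$ are the two signs of near-criticality used in \cite{OT}.

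The algorithms solve \eqref{eq:sub} for nonzero stored vectors $\g_1,\dots,\g_m$. We call that solution $\V$ and write $d=\V/\|\V\|$. By the Cauchy--Schwarz inequality, every feasible vector has norm at least $1$ as soon as one $g_i$ is nonzero. We use the following facts.

\medskip\noindent
\textbf{F1} (minimality). If $\g_i^TW+\|\g_i\|\le0$ for all $i$, then $\V$ exists and $\|\V\|\le\|W\|$.

\smallskip\noindent
\textbf{F2} (feasibility). For all $i$ we have $\g_i^Td\le-\|\g_i\|/\|\V\|$.

\smallskip\noindent
\textbf{F3} (mean value theorem). If $\alpha>0$ and $\|\nabla f_i(y)-\g_i\|\le e$ for all $y$ on the segment $[x,x+\alpha d]$, then
\[
f_i(x+\alpha d)-f_i(x)\le\alpha\,(\g_i^Td+e).
\]

The first two restate the definition of $\V$. The third holds because its left side equals $\alpha\nabla f_i(y)^Td$ for some $y$ on the segment, and $\|d\|=1$.

\section{Incremental central descent method}\label{sec:method}

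\subsection{Global convergence with vanishing step-sizes}

Let $\alpha_k>0$ satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The method below is \cite[Algorithm 2]{OT}.

\medskip
\begin{algorithm}[H]
take any $x_1\in\R^n$ and any nonzero $\g_1,\dots,\g_m\in\R^n$\;
\For{$k=1,2,\dots$}{
 $\g_t\leftarrow\nabla f_t(x_k)$ for the index $t\equiv k \pmod m$; stop if $\g_t=0$\;
 solve \eqref{eq:sub} for $\g_1,\dots,\g_m$ to get $\V_k$ and $d_k$; stop if it is infeasible\;
 $x_{k+1}\leftarrow x_k+\alpha_kd_k$\;
}
\caption{Incremental central descent}\label{alg:basic}
\end{algorithm}
\medskip

Like \cite[Theorem 3.1]{OT}, the next statement describes an infinite run.

\begin{theorem}\label{thm:global}
Every infinite sequence $(x_k)$ generated by Algorithm \ref{alg:basic} satisfies at least one of the following:
\begin{enumerate}
\item[(i)] for some $i$, $\|\nabla f_i(x_k)\|\to0$ along a subsequence;
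\item[(ii)] $\|V_c(x_k)\|\to\infty$ along a subsequence;
\item[(iii)] for every $i$, $f_i(x_k)\to-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) and (ii) fail. Then there are $c>0$ and $C\ge1$ such that, for all large $k$, we have $\|\nabla f_i(x_k)\|\ge c$ for every $i$, and $V_k=V_c(x_k)$ exists with $\|V_k\|\le C$.

In iteration $k\ge m$, each $\g_i$ is the gradient of $f_i$ at one of the points $x_{k-m+1},\dots,x_k$. Hence, for every $y\in[x_k,x_{k+1}]$, it differs from $\nabla f_i(y)$ by at most $e_k=L(\alpha_{k-m+1}+\dots+\alpha_k)$. Since $e_k\to0$, all large $k$ also satisfy $e_k\le c/(6C)$.

For these $k$ the vector $2V_k$ is feasible for the stored gradients:
\begin{equation}\label{eq:feasible}
\begin{aligned}
\g_i^T(2V_k)+\|\g_i\|
&\le 2\nabla f_i(x_k)^TV_k+\|\nabla f_i(x_k)\|+(2C+1)e_k\\
&\le-\|\nabla f_i(x_k)\|+c/2<0 .
\end{aligned}
\end{equation}
So $\|\V_k\|\le2C$ by \textbf{F1}. Now \textbf{F2} and \textbf{F3} give, for every $i$,
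\begin{equation}\label{eq:decrease}
\frac{f_i(x_{k+1})-f_i(x_k)}{\alpha_k}
\le-\frac{\|\g_i\|}{2C}+e_k
\le-\frac{c-e_k}{2C}+e_k
\le-\frac{c}{4C}.
\end{equation}
As $\sum_k\alpha_k=\infty$, (iii) follows.
\end{proof}

\paragraph{On the scope of the argument}
The same two inequalities give three extensions.

First, uniform continuity of the gradients suffices, and so does any schedule that refreshes each gradient at least once in every $D$ iterations, with $D$ fixed. One takes $e_k=\omega(\alpha_{k-D+1}+\dots+\alpha_k)$, where $\omega$ is a common modulus of continuity.

Second, the restriction to infinite runs can be removed by a small change. A stop in line 3 occurs at a critical point, but a stop in line 4 need not: take $f_1=f_2=x^2/2$ on $\R$, with $x_1=1$ and $\g_2=-1$. Suppose the algorithm sets $x_{k+1}=x_k$ and continues whenever the subproblem is infeasible. The error bound $e_k$ remains valid, and \eqref{eq:feasible} \emph{proves} feasibility for all large $k$ if (i) and (ii) fail. So every run of this variant either stops at a critical point or satisfies one of (i)--(iii).

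Third, the argument is quantitative. Take the constant step $\alpha_k=\epsilon/(6Lm)$, so that $e_k=\epsilon/6$. Suppose that $k\ge m$ and that $x_k$ is non-critical with
\[
\min_i\|\nabla f_i(x_k)\|\,/\,\|V_c(x_k)\|\ge\epsilon .
\]
Then \eqref{eq:feasible} and \eqref{eq:decrease} apply with $c$ and $C$ equal to this numerator and denominator, and every objective falls by at least $\epsilon^2/(24Lm)$. Starting from $k=m$, this can last for at most $24Lm\,(f_1(x_m)-\inf f_1)/\epsilon^2$ consecutive iterations.

\subsection{The $1/\sqrt{k}$ rate for objectives bounded from below}

Now let $m\ge2$, let $f^{\min}$ be a lower bound for all the objectives, and fix $\beta\in(0,1)$. With the first trial step $a_l=1$, the method below is \cite[Algorithm 3]{OT}.

\medskip
\begin{algorithm}[H]
take any $x_0\in\R^n$ and any nonzero $\g_1,\dots,\g_m\in\R^n$; set $j\leftarrow1$ and $t\leftarrow2$\;
\For{$l=0,1,\dots$}{
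 $\g_j\leftarrow\nabla f_j(x_l)$ and $\g_t\leftarrow\nabla f_t(x_l)$; stop if either is zero\;
 solve \eqref{eq:sub} for $\g_1,\dots,\g_m$ to get $\V_l$ and $d_l$; stop if it is infeasible\;
 $\alpha_l\leftarrow$ the first $\alpha$ among $a_l,a_l/2,a_l/4,\dots$ with $f_j(x_l+\alpha d_l)-f_j(x_l)\le\beta\alpha\,\g_j^Td_l$\;
 $x_{l+1}\leftarrow x_l+\alpha_ld_l$\;
 pick any $t\ne j$, and exchange $j$ with $t$ if $f_t(x_{l+1})<f_j(x_{l+1})$\;
}
\caption{Incremental central descent with backtracking}\label{alg:search}
\end{algorithm}
\medskip

The line search ends because $\g_j^Td_l$ is the true directional derivative of $f_j$ and is negative by \textbf{F2}. For a run that completes $k\ge1$ iterations, put
\[
\rho_k=\min_{0\le l<k}\frac{\min_i\|\nabla f_i(x_l)\|}{\|\V_l\|},\qquad
\delta_k=\frac{f_1(x_0)-f^{\min}}{\beta k},\qquad
K=\frac{2L}{1-\beta}.
\]
The inequality asserted in \cite[Theorem 3.3]{OT}, for $a_l=1$, is
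\begin{equation}\label{eq:printed}
\rho_k\le\sqrt{\frac{f_1(x_0)-f^{\min}}{k\,\min\{\beta(1-\beta)/(2L),\,\beta\}}}
=\max\bigl\{\sqrt{K\delta_k},\ \sqrt{\delta_k}\bigr\}.
\end{equation}
It can fail far from a solution, because no step is longer than $1$.

\begin{example}\label{ex:false}
Let $n=1$, $m=2$ and $f_1=f_2=x^2/2$, with $L=1$, $f^{\min}=0$, $\beta=1/2$ and $a_l=1$. Fix $k$ and start at $x_0=2k$. At any $x\ge1$ we have $\V=-1$, and the unit step is accepted because $-x+1/2\le-x/2$. Thus $x_l=2k-l$ for $l\le k$, and $\rho_k=k+1$. Here $K=4$ and $\delta_k=4k$, so \eqref{eq:printed} claims that $k+1\le4\sqrt{k}$. For $k=100$ this reads $101\le40$, and no absolute constant factor repairs it for all $k$.
\end{example}

The gap lies in \cite[Lemma 3.2]{OT}, whose proof omits the case in which the first trial is accepted. One can either remove a square root from the bound or rescale that trial.

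\begin{theorem}\label{thm:rate}
Suppose that Algorithm \ref{alg:search} completes $k\ge1$ iterations.
\begin{enumerate}
\item[(a)] If $a_l=1$ for all $l$, then
\[
\rho_k\le\max\bigl\{\sqrt{K\delta_k},\ \delta_k\bigr\}.
\]
In particular $\rho_k\le\max\{\sqrt{K\delta_1},\delta_1\}/\sqrt{k}$, and \eqref{eq:printed} holds whenever $k\ge\delta_1/\max\{K,1\}$.
\item[(b)] If $a_l=\|\g_j\|/\|\V_l\|$ for all $l$, then \eqref{eq:printed} holds with no restriction on $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The value of the current $f_j$ at the current point starts at $f_1(x_0)$, never falls below $f^{\min}$, and is not raised by the exchanges in line 7. So some step $l<k$ lowers it by at most $(f_1(x_0)-f^{\min})/k=\beta\delta_k$. At that step put $s=-\g_j^Td_l$. By \textbf{F2} and the test in line 5,
\[
\rho_k\le\|\g_j\|/\|\V_l\|\le s\qquad\text{and}\qquad\alpha_ls\le\delta_k .
\]
If $\alpha_l=a_l$, this gives $\rho_k\le\delta_k$ in case (a) and $\rho_k^2\le\delta_k$ in case (b). Otherwise the trial $2\alpha_l$ was rejected, so \textbf{F3} with $e=2L\alpha_l$ gives $-\beta s<-s+2L\alpha_l$. That is, $s<K\alpha_l$, whence $\rho_k^2\le s^2\le K\alpha_ls\le K\delta_k$.

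The last two claims of (a) follow from $\delta_k=\delta_1/k$, since the stated condition on $k$ gives $\delta_k^2\le\delta_k\max\{K,1\}$.
\end{proof}

In Example \ref{ex:false} we have $\rho_k>\delta_k/4$, so the term $\delta_k$ in (a) has the right order. The choice in (b) also bounds the cost of the line search. At any iteration, \textbf{F3} shows as above that a rejected trial $\alpha$ satisfies $\alpha>2s/K\ge2a_l/K$, so at most $\max\{0,\log_2K\}$ trials are rejected. Hence, with this choice, the method stops or reaches $\rho_k\le\epsilon$ after $O(1/\epsilon^2)$ evaluations of gradients and function values together, with a constant that does not involve $m$.

\section{Discussions}\label{sec:discussion}

The original convergence proof passes from an unbounded $\V$ to an unbounded $V_c$, and so must show that the \emph{absence} of short feasible vectors survives perturbation. We pass from a bounded $V_c$ to a bounded $\V$, for which it is enough to exhibit one feasible vector. This is why the auxiliary optimization problem, the convergent subsequence and the two cases all disappear, and why the proof yields explicit constants.

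For the rate, the simplification is more modest, since the underlying Armijo estimate is classical. Looking only at a step of least progress replaces the uniform step-size lemma and the summation of squared measures. It also exposes the case responsible for the error in \eqref{eq:printed}. In both proofs the only tool from calculus is the mean value theorem.

\paragraph{Future work}
As in \cite{OT}, the measure $\rho_k$ involves the stored direction $\V_l$, so Theorem \ref{thm:rate} gives no bound on $\|V_c(x_l)\|$. Our count for Algorithm \ref{alg:basic} with constant steps does use the true direction, but it carries a factor $m$. It would be interesting to know whether a refresh rule for Algorithm \ref{alg:search} gives a bound in terms of $V_c$ without that factor.

\end{document}
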